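# The Optimal Rademacher Guarantee for Boosting with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes, DeSalvo and Mohri bounded the risk of convex ensembles of predictors and abstention functions by an empirical surrogate loss, the Rademacher complexities of the two base families, and a confidence term. We determine the best guarantee of this kind. We first characterize the losses and coefficients for which their inequality holds. For their calibrated exponential loss with abstention cost $c$, this divides the coefficient of the abstention family by $1+2\sqrt{(1-c)/c}$. We then consider all bounds that depend, in any way, on the empirical distribution of the margins, the two complexities and the confidence level. Up to explicit lower-order terms, one of them is smallest at every margin distribution. It is the value of a transport problem with an entropy constraint, and it can be computed by a convex minimization in four variables. The upper and lower bounds match in their leading constants, even for binary base families.

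## 1 Introduction

A classifier that can pass a difficult case to an expert, at a fixed cost, must learn both what to predict and when to abstain [6, 2]. Cortes, DeSalvo and Mohri proposed learning a separate function for each task [8], and designed a boosting algorithm for such pairs [7]. That algorithm is derived from a learning guarantee, Theorem 2 of [7], which extends the margin bound of Koltchinskii and Panchenko [12].

The guarantee chains a concentration inequality, symmetrization and contraction. Sharper concentration inequalities are available [4, 11, 1], and for ensembles without abstention some margin bounds are now tight up to universal constants [13, 10]. These results leave a basic question open. Given the margins observed on the sample and the two Rademacher complexities, how large can the risk actually be?

We answer this question. Section 2 recalls the setting. Section 3.1 finds the optimal coefficients in the inequality of [7]. Section 3.2 contains our main result, a guarantee that is optimal among bounds of arbitrary functional form. Section 3.3 shows how to compute it. The appendices discuss further related work and give all proofs.

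## 2 Preliminaries

### 2.1 Abstention loss and ensembles

Let $\mathcal D$ be a distribution over $\mathcal X\times\{-1,+1\}$, let $S$ be an i.i.d. sample of size $m$, and fix $c\in(0,1)$. A pair $(\mathbf h,\mathbf r)$ abstains when $\mathbf r(x)\le0$ and otherwise predicts with $\mathbf h$. Its *margin* at $(x,y)$ is $z=(u,v)=(y\mathbf h(x),\mathbf r(x))$, and its loss is
$$\ell(u,v)=1_{u\le0}1_{v>0}+c\,1_{v\le0}.$$
The risk $R(\mathbf h,\mathbf r)$ is the expected loss. We write $\mu_{\mathbf h,\mathbf r}$ for the empirical distribution of the margins on $S$, $\mu[f]$ for the mean of $f$ under $\mu$, and $w_\pm=\max(\pm w,0)$.

Let $\mathcal H$ and $\mathcal R$ be families of real functions on $\mathcal X$ with integrable envelopes. The set $\mathcal F$ of ensembles is the convex hull of $\mathcal H\times\mathcal R$. The Rademacher complexity of a family $\mathcal G$ is
$$\mathfrak R_m(\mathcal G)=\mathbb E_{S,\sigma}\Big[\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_ig(x_i,y_i)\Big].$$
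It is subadditive and positively homogeneous. It is unchanged by taking convex hulls, adding a constant, or multiplying by $y$ or $-1$. Composition with a 1-Lipschitz function does not increase it [14].

As usual, suprema, events and sample-dependent choices of an ensemble are assumed measurable. This is automatic if $\mathcal X$ is countable, or on any countable subfamily of $\mathcal F$. Throughout, $\delta\in(0,1)$.

### 2.2 The existing guarantee

Let $\Phi_1,\Phi_2$ be strictly increasing, differentiable and convex, with $\Phi_i(w)\ge1_{w\ge0}$, $\inf\Phi_1<1$ and $\inf c\Phi_2<1$. For $a,b>0$, let
$$L_{\rm MB}(u,v)=\max\big(\Phi_1(a(v-u)),\,c\,\Phi_2(-bv)\big).$$
Set $C_{\Phi_1}=2a\Phi_1'(\Phi_1^{-1}(1))$ and $C_{\Phi_2}=2cb\,\Phi_2'(\Phi_2^{-1}(1/c))$. Theorem 2 of [7] states that, with probability at least $1-\delta$, every $(\mathbf h,\mathbf r)\in\mathcal F$ satisfies
$$R(\mathbf h,\mathbf r)\le\mu_{\mathbf h,\mathbf r}[L_{\rm MB}]+C_{\Phi_1}\mathfrak R_m(\mathcal H)+(C_{\Phi_1}+C_{\Phi_2})\mathfrak R_m(\mathcal R)+\sqrt{\tfrac{\log(1/\delta)}{2m}}.\tag{1}$$
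For $\Phi_1=\Phi_2=\exp$, the coefficients are $2a$ and $2(a+b)$, and the calibration condition of [7] is $b/a=2\sqrt{(1-c)/c}$.

## 3 Theoretical analysis

### 3.1 Optimal coefficients

For $A,B\ge0$, let $d(z,z')=A|u-u'|+B|v-v'|$ and
$$\psi_{A,B}(z)=\sup_{z'}\big(\ell(z')-d(z,z')\big)=\max\{1-Au_+-Bv_-,\ c-Bv_+,\ 0\}.$$

**Theorem 1.** *Fix $A,B\ge0$, $\delta$, and $L\colon\mathbb R^2\to\mathbb R$. The statement*
$$\forall(\mathbf h,\mathbf r)\in\mathcal F:\quad R(\mathbf h,\mathbf r)\le\mu_{\mathbf h,\mathbf r}[L]+2A\,\mathfrak R_m(\mathcal H)+2B\,\mathfrak R_m(\mathcal R)+\sqrt{\tfrac{\log(1/\delta)}{2m}}\tag{2}$$
*has probability at least $1-\delta$ for all $m,\mathcal D,\mathcal H,\mathcal R$ if and only if $L\ge\psi_{A,B}$.*

**Corollary 2.** *In (1), the sum $C_{\Phi_1}+C_{\Phi_2}$ can be replaced by*
$$\max\big(C_{\Phi_1},\ \min(C_{\Phi_2},2cb\,\Phi_2'(0))\big).$$
*For the exponential loss the coefficients become $2a$ and $2\max(a,cb)$, and neither can be decreased. Under the calibration condition both equal $2a$, for every $c$.*

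At $c=0.05$, the smallest cost in the experiments of [7], the coefficient of $\mathfrak R_m(\mathcal R)$ falls from about $19.4a$ to $2a$.

### 3.2 The optimal guarantee

We now drop the additive form (2). Let $\mu$ be a finitely supported distribution on $\mathbb R^2$. A *plan* for $\mu$ is a finite list of entries $(\pi_j,p_j,z_j,z_j')$, where $\pi$ and $p$ are probability vectors, $z_j,z_j'\in\mathbb R^2$, and $\sum_j\pi_j\delta_{z_j}=\mu$. Entry $j$ describes a region that has probability $p_j$ and receives a fraction $\pi_j$ of the sample. The margin in that region is $z_j$ at training points and $z'_j$ elsewhere.

The *risk* of a plan is $\sum_jp_j\ell(z_j')$. For $s,t,\eta\ge0$, let $\Gamma(\mu;s,t,\eta)$ be the supremum of the risk over the plans whose three *costs* satisfy
$$\sum_j\min\big(\pi_j,\tfrac{p_j}2\big)|u_j-u_j'|\le s,\qquad\sum_j\min\big(\pi_j,\tfrac{p_j}2\big)|v_j-v_j'|\le t,\qquad\sum_j\pi_j\log\frac{\pi_j}{p_j}\le\eta.\tag{3}$$
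The weight $\min(\pi_j,p_j/2)$ has a simple origin. A family only needs to alter $\pi_jm$ points of region $j$, and in a Rademacher average about $p_jm/2$ points of that region carry a sign that rewards the alteration.

Let $\lambda_m=1+\frac1{2\sqrt m}$.

**Theorem 3.** *Let $m\ge2$ and $s,t>0$, and assume that $\mathfrak R_m(\mathcal H)\le s$ and $\mathfrak R_m(\mathcal R)\le t$. With probability at least $1-\delta$, every $(\mathbf h,\mathbf r)\in\mathcal F$ satisfies*
$$R(\mathbf h,\mathbf r)\le\Gamma\Big(\mu_{\mathbf h,\mathbf r};\ \lambda_ms,\ \lambda_mt,\ \frac{\log(1/\delta)+6\log(2m)}m\Big)+\frac4m.\tag{4}$$

Given $m,\delta,s,t$, call a real function $\beta$ of $m$-point empirical distributions *valid* if it can replace the right-hand side of (4). That is, for every input space and all $\mathcal D,\mathcal H,\mathcal R$ as in Theorem 3, with probability at least $1-\delta$, $R(\mathbf h,\mathbf r)\le\beta(\mu_{\mathbf h,\mathbf r})$ on all of $\mathcal F$. We impose no continuity or monotonicity on $\beta$.

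**Theorem 4.** *Let $s,t>0$, let $\beta$ be valid, and let $\mu$ be an $m$-point empirical distribution.*

*(i) If $\mu$ has at most $k<m/6$ atoms and $\log(1/\delta)\ge20k\log(2m)$, then*
$$\beta(\mu)\ge\Big(1-\frac{6k}m\Big)\,\Gamma\Big(\mu;s,t,\frac{\log(1/\delta)-20k\log(2m)}m\Big).$$

*(ii) There are $C$ and $m_0$, depending only on $s$ and $t$, such that if $m\ge m_0$, $\delta\le1/2$ and $\mu$ is supported in $[-1,1]^2$, then*
$$\beta(\mu)\ge\Gamma\Big(\mu;s,t,\frac{\log(1/\delta)}m\Big)-Cm^{-1/10}.$$
*This holds even if $\beta$ is only valid for $\{-1,+1\}$-valued base families.*

**Corollary 5.** *Let $\beta^*$ be the bound (4), let $\beta$ be any valid bound, and let $m\to\infty$.*

*(i) If $\mu$ has at most $k<m/6$ atoms and $\log(1/\delta)/(k\log m)\to\infty$, then, however $s$ and $t$ vary with $m$,*
$$\beta^*(\mu)-\mu[\ell]\le(1+o(1))\big(\beta(\mu)-\mu[\ell]\big)+O(k/m).$$

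*(ii) For fixed $s$ and $t$, $\beta^*(\mu)\le\beta(\mu)+O(m^{-1/10})$, uniformly over $\delta\le1/2$ and all $\mu$ supported in $[-1,1]^2$.*

### 3.3 Dual form and explicit bounds

Let $\Theta$ be the set of $\theta=(A,B,\kappa,\tau)$ with $A,B\ge0$, $\tau>0$ and $\kappa+\tau>1$. For $p\le1$, let $\Lambda(p)=\kappa-\tau\log\big(1-\frac{p-\kappa}\tau\big)$, which is increasing and convex. Define the loss
$$L_\theta(u,v)=\max\big\{\Lambda(\psi_{A,B}(u,v)),\ \ \Lambda(1)-2Au_+-2Bv_-,\ \ \Lambda(c)-2Bv_+\big\}.$$

**Theorem 6.** *For $s,t,\eta>0$,*
$$\Gamma(\mu;s,t,\eta)=\inf_{\theta\in\Theta}\big\{\mu[L_\theta]+2As+2Bt+\tau\eta\big\},\tag{5}$$
*and the objective is convex in $\theta$.*

Particular choices of $\theta$ give relaxations in closed form.

**Corollary 7.** *For $s,t,\eta>0$ and all $A,B\ge0$,*
$$\Gamma(\mu;s,t,\eta)\le\mu[\psi_{A,B}]+2As+2Bt+\min\Big(\sqrt{\eta/2},\ \sqrt{2\eta\operatorname{Var}_\mu(\psi_{A,B})}+2\eta\Big).\tag{6}$$
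*If $u\ge\rho>0$ and $v\ge\rho'>0$ on the support of $\mu$, then*
$$\Gamma(\mu;s,t,\eta)\le\frac{2s}\rho+\frac{2ct}{\rho'}+\tau_*\eta,\tag{7}$$
*where $\tau_*\approx1.255$ solves $\tau(1-e^{-2/\tau})=1$. The constant $\tau_*$ in (7) cannot be decreased.*

## 4 Conclusion

We have identified the best guarantee for ensembles with abstention that can be stated in terms of the empirical margins, $\mathfrak R_m(\mathcal H)$, $\mathfrak R_m(\mathcal R)$ and $\delta$. Optimality is relative to this information. Bounds that use more, such as a VC-dimension or local complexities, can be smaller for particular families. Our lower bounds also do not determine the exact leading term when $s,t\to0$ with $\delta$ fixed.

## A Extended Related Work

The closest result is (1). Its proof bounds a maximum by a sum, so $\mathcal R$ is charged once for each branch of the loss. Later work on this model has concentrated on calibration and consistency, especially with many classes [19, 15]. Fast rates for specific abstaining learners appear in [5].

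Among general Rademacher bounds, Theorem 2.1 of [1] combines symmetrization with Bousquet's inequality [4]. For a $[0,1]$-valued family with complexity $\mathfrak R$ and all variances at most $V$, it bounds the deviation by
$$2(1+\alpha)\mathfrak R+\sqrt{2V\eta}+\big(\tfrac13+\tfrac1\alpha\big)\eta,\qquad\eta=\tfrac{\log(1/\delta)}m,\quad\alpha>0.$$
The relaxation (6) already avoids the trade-off in $\alpha$ and uses the empirical variance of the individual ensemble, at the price of the corrections in (4). Empirical variances were used earlier together with covering numbers [20, 17]. The margin bounds of [22, 13, 10] use the worst-case Rademacher complexity, the cardinality or the VC-dimension of the base family, and are not comparable with ours.

The idea of a pointwise smallest valid bound comes from Van Parys, Mohajerin Esfahani and Kuhn [23], who show that a relative entropy ball is optimal for a fixed decision. Bennouna, Van Parys and Lucas [3] add a transport constraint that models corrupted data. In our problem transport measures overfitting, and the weight in (3) ties it to the change of measure. Theorem 6 follows the Lagrangian arguments of that literature [18, 23]. Conditioning on a bad event and coupling one coordinate at a time is Marton's method [16], and Samson [21] applied related inequalities to empirical processes. We combine it with Poissonization and with the two-point argument behind the contraction principle [14].

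## B Optimal coefficients

This appendix proves the results of Section 3.1. For $g\colon\mathbb R^2\to\mathbb R$, let $\mathfrak R_m[g]$ be the complexity of the family $\{(x,y)\mapsto g(y\mathbf h(x),\mathbf r(x)):(\mathbf h,\mathbf r)\in\mathcal F\}$. We abbreviate
$$\mathfrak C=A\,\mathfrak R_m(\mathcal H)+B\,\mathfrak R_m(\mathcal R).$$
The usual formula for the maximum of two numbers gives, for all real $l,l',U,V$,
$$\max(l-U-V_-,\ l'-V_+)=\tfrac12\big(l+l'-U-|V|+|l-l'+V-U|\big).\tag{8}$$

**Lemma 8.** *If $l_0\le l_1$ and $g(u,v)=\max\{l_2-Au_+-Bv_-,\ l_1-Bv_+,\ l_0\}$, then $\mathfrak R_m[g]\le\mathfrak C$.*

*Proof.* Let $U=Au_+$ and $V=\min(Bv,l_1-l_0)$. Then $g=\max(l_2-U-V_-,\,l_1-V_+)$. By (8) and contraction,
$$\mathfrak R_m[g]\le\tfrac12\big(\mathfrak R_m[U]+\mathfrak R_m[V]+\mathfrak R_m[V-U]\big)\le\mathfrak R_m[U]+\mathfrak R_m[V]\le\mathfrak C.\qquad\square$$

**Theorem 1 (restated).** *The guarantee (2) holds for all $m,\mathcal D,\mathcal H,\mathcal R$ if and only if $L\ge\psi_{A,B}$.*

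*Proof.* For a $[0,1]$-valued family $\mathcal G$, with probability at least $1-\delta$ no true mean exceeds the empirical mean by more than $2\mathfrak R_m(\mathcal G)+\sqrt{\log(1/\delta)/(2m)}$ [12]. Since $\ell\le\psi_{A,B}\le1$, Lemma 8 gives sufficiency.

Conversely, if $L(z)<\psi_{A,B}(z)$, then $\ell(z')>L(z)+d(z,z')$ for some $z'$. Let $x$ be uniform on $[0,1]$ and let $y=1$. Let $\mathcal H$ consist of the functions equal to $u$ on a finite set and to $u'$ elsewhere, and define $\mathcal R$ in the same way from $v$ and $v'$. Their complexities are $|u-u'|/2$ and $|v-v'|/2$ for every $m$. On every sample, some pair has all empirical margins equal to $z$ and has risk $\ell(z')$. Hence (2) fails with probability one for large $m$. $\square$

*Proof of Corollary 2.* Let $w_1=\Phi_1^{-1}(1)$ and $w_2=\min(0,\Phi_2^{-1}(1/c))$. Since $w_i\le0$ and $\Phi_i(w_i)\ge1$, convexity gives $\Phi_i(w)\ge1+\Phi_i'(w_i)w$ for all $w$. Thus $L_{\rm MB}\ge\psi_{A,B}$ for $A=a\Phi_1'(w_1)$ and $B=\max(A,cb\,\Phi_2'(w_2))$, and Theorem 1 applies.

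For the exponential loss, evaluate the condition $L_{\rm MB}\ge\psi_{A,B}$ at $(\epsilon,0)$, $(0,-\epsilon)$ and $(1/\epsilon,\epsilon)$, and let $\epsilon\downarrow0$. This forces $A\ge a$, $B\ge a$ and $B\ge cb$, respectively. Under calibration, $cb=2a\sqrt{c(1-c)}\le a$. $\square$

## C Duality

This appendix establishes the basic properties of $\Gamma$ and $L_\theta$, and then proves the results of Section 3.3.

**Lemma 9.** *The function $\Gamma(\mu;\cdot)$ is nondecreasing and concave on $[0,\infty)^3$, and equals $\mu[\ell]$ at the origin. Moreover, for $\eta'\ge0$,*
$$\Gamma(\mu;s,t,\eta+\eta')\le\Gamma(\mu;s,t,\eta)+\sqrt{\eta'/2}.$$

*Proof.* Monotonicity and the value at the origin are immediate. The risk and the costs are sums of terms that are positively homogeneous in $(\pi_j,p_j)$. Concatenating two plans, with their masses multiplied by $\alpha$ and $1-\alpha$, therefore proves concavity.

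By concavity, it suffices to prove the last claim for $\eta=0$. Given a plan, split entry $j$ into two entries, each with equal sample and population masses. The first has mass $\min(\pi_j,p_j)$ and margins $(z_j,z_j')$. The second has mass $(\pi_j-p_j)_+$ and margins $(z_j,z_j)$. The entropy cost becomes zero and the other costs do not increase. The risk decreases by at most $\sum_j(p_j-\pi_j)_+$, which is at most $\sqrt{\eta'/2}$ by Pinsker's inequality. $\square$

For $q\ge0$, define
$$I(q)=q\log q-q+1\ge0,\qquad\omega(q)=\min(1,2q),\qquad T_q(w)=qw+\kappa(1-q)+\tau I(q).$$

**Lemma 10.** *For $\theta\in\Theta$,*
$$L_\theta(z)=\sup_{q>0,\ z'}\frac{\ell(z')-\omega(q)d(z,z')-\kappa(1-q)-\tau I(q)}q.\tag{9}$$
*Moreover, for all $q\ge0$, $p\le1$ and $z,z'$,*
$$T_q(\Lambda(p))\ge p,\qquad T_q(L_\theta(z))\ge\ell(z')-\omega(q)d(z,z').\tag{10}$$

*Proof.* We have
$$\frac{p-\kappa(1-q)-\tau I(q)}q=\kappa+\tau-\frac{\kappa+\tau-p}q-\tau\log q.$$
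This is largest at $q=(\kappa+\tau-p)/\tau$, where it equals $\Lambda(p)$. Since $-\omega(q)d=\max(-d,-2qd)$, the right-hand side of (9) is
$$\sup_{z'}\max\big\{\Lambda\big(\ell(z')-d(z,z')\big),\ \Lambda(\ell(z'))-2d(z,z')\big\}.$$
Maximizing over each of the three level sets of $\ell$ gives $L_\theta(z)$, because $\Lambda(\psi_{A,B})\ge\Lambda(0)$. Rearranging gives (10) for $q>0$. For $q=0$, use $T_0=\kappa+\tau>1$. $\square$

**Theorem 6 (restated).** *Identity (5) holds for $s,t,\eta>0$, and its objective is convex.*

*Proof.* By (9), $L_\theta(z)$ is a supremum of affine functions of $\theta$, which gives convexity.

Consider a plan satisfying (3). Entries with $p_j=0$ have $\pi_j=0$ and can be deleted. Applying (10) with $q=\pi_j/p_j$ gives
$$p_j\ell(z_j')\le\pi_jL_\theta(z_j)+2\min(\pi_j,p_j/2)\,d(z_j,z'_j)+\tau\pi_j\log\frac{\pi_j}{p_j}+(\kappa+\tau)(p_j-\pi_j).$$
Summing over $j$ shows that $\Gamma$ is at most the infimum.

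For the converse, allow the nonnegative vector $p$ to have total mass $M$. Let $G(s,t,\eta,M)$ be the resulting supremum, with $\sup\emptyset=-\infty$. As in Lemma 9, $G$ is concave on $\mathbb R^4$. It is at most $M$. It is finite near $(s,t,\eta,1)$, as the choice $p=M\pi$, $z'_j=z_j$ shows. Hence it has a supergradient $(2A,2B,\tau,\gamma)$ at that point.

Monotonicity gives $A,B,\tau\ge0$. An additional entry with $\pi_j=0$ and loss one has no cost, so $\gamma\ge1$. Every generalized plan with costs $(s',t',\eta')$ and mass $M$ satisfies
$$\text{risk}\le\Gamma(\mu;s,t,\eta)+2A(s'-s)+2B(t'-t)+\tau(\eta'-\eta)+\gamma(M-1).$$
Take one entry per atom of $\mu$, with $p_j=\pi_j/q_j$ and arbitrary $q_j>0$ and $z'_j$. With $\kappa=\gamma-\tau$, the inequality becomes
$$\sum_j\pi_j\frac{\ell(z_j')-\omega(q_j)d(z_j,z_j')-\kappa(1-q_j)-\tau I(q_j)}{q_j}+2As+2Bt+\tau\eta\le\Gamma(\mu;s,t,\eta).$$
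Increase $\tau$ by $\epsilon>0$, keeping $\kappa$ fixed. The parameters now lie in $\Theta$, and the left-hand side grows by at most $\epsilon\eta$. Take the supremum over all $q_j,z_j'$ using (9), and let $\epsilon\downarrow0$. $\square$

*Proof of Corollary 7.* Write $\psi=\psi_{A,B}$. A plan with zero entropy cost has $p=\pi$, so $\Gamma(\mu;s,t,0)\le\mu[\psi]+2As+2Bt$. Lemma 9 then gives the first bound in (6).

For the second, let $\kappa=\mu[\psi]$, $V=\operatorname{Var}_\mu(\psi)$ and $\tau=1+\max(1,\sqrt{V/(2\eta)})$. Then $\Lambda'\le2$ on $(-\infty,1]$, so $L_\theta=\Lambda(\psi)$. Since $-\log(1-w)\le w+\frac{w^2}{2(1-1/\tau)}$ for $w\le1/\tau$,
$$\mu[L_\theta]+\tau\eta\le\mu[\psi]+\frac V{2(\tau-1)}+\tau\eta\le\mu[\psi]+\sqrt{2V\eta}+2\eta.$$

For (7), take $\theta=(1/\rho,c/\rho',0,\tau_*)$. Then $\Lambda(0)=0$, $\Lambda(1)=2$ and $\Lambda(c)\le2c$, so $L_\theta$ vanishes on the support of $\mu$.

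For sharpness, let $z=(\rho,\rho')$, $\mu=\delta_z$ and $q=e^{-2/\tau_*}<1/2$. The plan with entries $(q\epsilon,\epsilon,z,(0,\rho'))$ and $(1-q\epsilon,1-\epsilon,z,z)$ has risk $\epsilon$. Its costs are $\rho q\epsilon$, $0$ and $\epsilon I(q)+O(\epsilon^2)$. As $2q+\tau_*I(q)=1$, any smaller constant fails for small $\epsilon$ and $t$. $\square$

## D Upper bound

This appendix proves Theorem 3. We construct functions lying between $\ell$ and $T_q(L_\theta)$, compare their population and sample averages by a coupling, and finally optimize over $\theta$.

### D.1 Interpolating functions

In the coupling, $q$ will depend on earlier sample points. It is therefore essential that the inner functions $g_k$ below do not depend on $q$.

**Lemma 11.** *Fix $\theta\in\Theta$. There are at most three Lipschitz functions $g_k\colon\mathbb R^2\to\mathbb R$ with $\sum_k\mathfrak R_m[g_k]\le\mathfrak C$, and functions*
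$$W_q=w_q+\sum_k\varphi_{q,k}\circ g_k\qquad(q\ge0),$$
*such that $\ell\le W_q\le T_q(L_\theta)$. The constants $w_q$ are bounded, each $\varphi_{q,k}$ is $\omega(q)$-Lipschitz and vanishes at zero, and both are measurable in $q$.*

*Proof.* Write $\omega=\omega(q)$, and recall that $T_q$ is affine with slope $q$.

*Case 1: $\Lambda(c)-\Lambda(0)\le2c$.* Let $U=Au_+$, $V=\min(Bv,c)$ and
$$W_q=\max\{1-\omega U-\omega V_-,\ c-\omega V_+\}=\max\{1-\omega(Au_++Bv_-),\ c-\omega Bv_+,\ c(1-\omega)\}.$$
Clearly $W_q\ge\ell$. By (10), the first two terms on the right are at most $T_q(L_\theta)$. The third is at most $T_q(\Lambda(0))\le T_q(L_\theta)$. Indeed, for $q\ge1/2$ it is zero, and for $q<1/2$,
$$T_q(\Lambda(0))\ge T_q(\Lambda(c))-2cq\ge c(1-\omega).$$
By (8), $W_q$ has the required form with $w_q=1$ and $(g_1,g_2,g_3)=\frac12(U,V,V-U)$. The complexities sum to at most $\mathfrak C$, as in Lemma 8.

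*Case 2: $\Lambda(c)-\Lambda(0)>2c$.* Let
$$L'=\max\{\Lambda(1)-2Au_+-2Bv_-,\ \Lambda(c)-2Bv_+,\ \Lambda(0)\},\qquad g_1=\tfrac12(L'-\Lambda(0)).$$
Then $\Lambda(\ell)\le L'\le L_\theta\le\Lambda(1)$, and $\mathfrak R_m[g_1]\le\mathfrak C$ by Lemma 8.

For $q<1/2$, take $W_q=T_q(L')$. This is a $2q$-Lipschitz function of $g_1$, and it lies between $T_q(\Lambda(\ell))\ge\ell$ and $T_q(L_\theta)$.

For $q\ge1/2$, let $\chi$ satisfy $\chi(\Lambda(p))=p$ for $p\in\{0,c,1\}$, be affine between these knots, and be constant outside them. By the case assumption and the convexity of $\Lambda$, the function $\chi$ is nondecreasing and $\frac12$-Lipschitz. By (10), $\chi\le T_q$ at the knots, and hence on $[\Lambda(0),\Lambda(1)]$. So $W_q=\chi(L')$ is a 1-Lipschitz function of $g_1$ with $\ell\le W_q\le T_q(L_\theta)$.

The constant $w_q$ equals $T_q(\Lambda(0))$ for $q<1/2$ and zero otherwise. $\square$

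### D.2 Coupling with a Rademacher sample

Fix $n>m$ and let $\epsilon=m/n$. A *slot* is empty with probability $1-\epsilon$ and otherwise holds an example drawn from $\mathcal D$. Its law is $\nu=(1-\epsilon)\delta_\emptyset+\epsilon\mathcal D$.

Let $Z=(Z_1,\dots,Z_n)$ have any law $Q\ll\nu^n$. Let $q_i$ be the density with respect to $\nu$ of the law of $Z_i$ given $Z_1,\dots,Z_{i-1}$. For a function $f(q,\zeta)$ of a number and an example, which may also depend on all of $Z$, define
$$\mathsf{Test}[f]=\epsilon\sum_{i=1}^n\mathbb E\int f(q_i(\zeta),\zeta)\,d\mathcal D(\zeta),\qquad\mathsf{Train}[f]=\sum_{i=1}^n\mathbb E\Big[1_{Z_i\ne\emptyset}\frac{f(q_i(Z_i),Z_i)}{q_i(Z_i)}\Big].$$
If $f$ is a deterministic function of $q$ with $\mathsf{Test}[|f|]<\infty$, then conditioning on the past gives
$$\mathsf{Train}[f]=\mathsf{Test}[f1_{q>0}].\tag{11}$$

**Lemma 12.** *Let $\mathcal G$ be a family whose envelope has mean $M<\infty$, and let $\hat g\in\mathcal G$ be chosen as a function of $Z$. Let $\varphi_q$ be $\omega(q)$-Lipschitz and measurable in $q$, with $\varphi_q(0)=0$. Then $f(q,\zeta)=\varphi_q(\hat g(\zeta))$ satisfies*
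$$\mathsf{Test}[f]-\mathsf{Train}[f]\le2\lambda_m\,m\,\mathfrak R_m(\mathcal G)+m^2M/n.$$

*Proof.* For an example $\zeta$, let $a_i(\zeta)=\min(q_i(\zeta),\frac12)$ and $\phi_i(\cdot,\zeta)=\varphi_{q_i(\zeta)}/(2a_i(\zeta))$, with $\phi_i=0$ when $q_i(\zeta)=0$. The function $\phi_i$ is 1-Lipschitz in its first argument and is determined by $Z_1,\dots,Z_{i-1}$. All terms belonging to empty slots are taken to be zero. Let $\gamma_i=\epsilon\int a_i\,d\mathcal D\le\epsilon/2$.

*The coupling.* Given $Z$, construct pairs $(\xi_i,\sigma_i)$ independently. If $Z_i\neq\emptyset$, then with probability $a_i(Z_i)/q_i(Z_i)$ set $(\xi_i,\sigma_i)=(Z_i,-1)$. Let $C_i$ be the indicator that this copy is made. If $C_i=0$, draw $(\xi_i,\sigma_i)$ from
$$\frac{\nu\otimes{\rm Unif}\{\pm1\}-(\epsilon a_i\mathcal D)\otimes\delta_{-1}}{1-\gamma_i}.$$
This is a probability measure because $a_i\le\frac12$.

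Let $\mathcal B_i$ be the $\sigma$-field generated by $(Z_j,\xi_j,\sigma_j)_{j\le i}$. Given $\mathcal B_{i-1}$, the slot $Z_i$ has law $q_i\nu$, so copying contributes exactly $(\epsilon a_i\mathcal D)\otimes\delta_{-1}$ to the law of $(\xi_i,\sigma_i)$. Thus $(\xi_i,\sigma_i)$ has law $\nu\otimes{\rm Unif}\{\pm1\}$ and is independent of $\mathcal B_{i-1}$.

*The value of $\hat g$ on the coupled sample.* Let $J_i=\frac\epsilon2\int f(q_i(\zeta),\zeta)\,d\mathcal D(\zeta)$, so that $|J_i|\le\epsilon M/2$. Conditioning on $Z$ and $C_i$ gives
$$\mathbb E\big[\sigma_i\phi_i(\hat g(\xi_i),\xi_i)\big]=\mathbb E\Big[\frac{1-C_i}{1-\gamma_i}J_i\Big]-\frac12\,\mathbb E\Big[1_{Z_i\ne\emptyset}\frac{f(q_i(Z_i),Z_i)}{q_i(Z_i)}\Big].$$
Since $\Pr(C_i=1\mid\mathcal B_{i-1})=\gamma_i$, we have $\mathbb E\big|\frac{1-C_i}{1-\gamma_i}-1\big|=2\mathbb E\gamma_i\le\epsilon$. Summing over $i$ gives
$$\mathsf{Test}[f]-\mathsf{Train}[f]\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_i\phi_i(g(\xi_i),\xi_i)+n\epsilon^2M.$$

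*Contraction.* Replace $\phi_i(g(\xi_i),\xi_i)$ by $g(\xi_i)$ in the order $i=n,\dots,1$. At step $i$, condition on $\mathcal B_{i-1}$, $\xi_i$ and $(\xi_j,\sigma_j)_{j>i}$. The sign $\sigma_i$ is still uniform. Because the later terms have already been replaced, the sum of all other terms is a fixed function $F(g)$. Then
$$\begin{aligned}\sum_{\sigma=\pm1}\sup_g\big[F(g)+\sigma\phi_i(g(\xi_i),\xi_i)\big]&\le\sup_{g,g'}\big[F(g)+F(g')+|g(\xi_i)-g'(\xi_i)|\big]\\&=\sum_{\sigma=\pm1}\sup_g\big[F(g)+\sigma g(\xi_i)\big].\end{aligned}$$
So the expected supremum is at most $\mathbb E[N\mathfrak R_N(\mathcal G)]$, where $N\sim{\rm Bin}(n,\epsilon)$ counts the nonempty $\xi_i$.

By Jensen's inequality, $j\mathfrak R_j\le m\mathfrak R_m$ for $j\le m$. By averaging over subsets of size $m$, $\mathfrak R_j\le\mathfrak R_m$ for $j\ge m$. Hence $N\mathfrak R_N\le\max(N,m)\mathfrak R_m$. Finally, $\mathbb E\max(N,m)=m+\frac12\mathbb E|N-m|\le\lambda_mm$. $\square$

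### D.3 The guarantee

We first treat fixed parameters.

**Theorem 13.** *Fix $\theta\in\Theta$. With probability at least $1-\delta$, every $(\mathbf h,\mathbf r)\in\mathcal F$ satisfies*
$$R(\mathbf h,\mathbf r)\le\mu_{\mathbf h,\mathbf r}[L_\theta]+2\lambda_m\mathfrak C+\frac\tau m\log\frac{e\sqrt m}\delta.$$

*Proof.* Let $E$ be the set of samples on which the inequality fails, and assume $\Pr(E)>0$. Choose a violating ensemble for each sample in $E$. Denote its risk by $\hat R$, its empirical margin distribution by $\hat\mu$, and its margin at $\zeta$ by $\hat z(\zeta)$.

Let $Q$ be $\nu^n$ conditioned on the event that exactly $m$ slots are nonempty and that their contents, in order, form a sample in $E$. Under $Q$, this sample has law $\mathcal D^m(\cdot\mid E)$. Let $b_n=\Pr({\rm Bin}(n,\epsilon)=m)$. By the chain rule for relative entropy,
$$\mathsf{Test}[I(q)]\le\sum_i\mathbb E\int I(q_i)\,d\nu={\rm KL}(Q\,\|\,\nu^n)=\log\frac1{b_n\Pr(E)}.$$
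Also $\mathsf{Test}[q]=m=\mathsf{Test}[1]$, since exactly $m$ slots are nonempty. Therefore $\mathsf{Test}[T_q(0)]=\tau\,\mathsf{Test}[I(q)]$.

Take $W_q$ from Lemma 11. Apply (11) to $w_q$ and Lemma 12 to each of the other terms. Since $w_0=W_0\le T_0(0)$, we obtain, as $n\to\infty$,
$$m\,\mathbb E\hat R\le\mathsf{Test}[W_q(\hat z)]\le\mathsf{Test}[T_q(0)1_{q=0}]+\mathsf{Train}[W_q(\hat z)]+2\lambda_mm\,\mathfrak C+O(1/n).$$
From $W_q\le qL_\theta+T_q(0)$ and (11),
$$\mathsf{Train}[W_q(\hat z)]\le m\,\mathbb E\hat\mu[L_\theta]+\mathsf{Test}[T_q(0)1_{q>0}].$$
Combine these inequalities and use $b_n\to e^{-m}m^m/m!\ge1/(e\sqrt m)$. This gives
$$\mathbb E\big[\hat R-\hat\mu[L_\theta]\,\big|\,E\big]\le2\lambda_m\mathfrak C+\frac\tau m\log\frac{e\sqrt m}{\Pr(E)}.$$
By the definition of $E$, the left-hand side exceeds the same expression with $\delta$ in place of $\Pr(E)$. Hence $\Pr(E)<\delta$. $\square$

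**Theorem 3 (restated).** *If $m\ge2$, $s,t>0$, $\mathfrak R_m(\mathcal H)\le s$ and $\mathfrak R_m(\mathcal R)\le t$, then (4) holds on all of $\mathcal F$ with probability at least $1-\delta$.*

*Proof.* Let $\bar s,\bar t,\bar\eta$ be the last three arguments of $\Gamma$ in (4). Note that $\bar\eta\ge1/m$. Let $\Theta_m$ consist of the $\theta\in\Theta$ such that

- $2A\bar s$, $2B\bar t$ and $\tau\bar\eta$ belong to $\{\frac1m,\frac2m,\dots,1\}$, and
- $\kappa$ is a multiple of $\frac1m$ in $(1-m,\,3+\frac{2m}5)$.

Then $|\Theta_m|\le3m^5$, and $3m^5\cdot e\sqrt m\le(2m)^6$. By Theorem 13 and a union bound, with probability at least $1-\delta$,
$$R(\mathbf h,\mathbf r)\le\Psi(\theta):=\mu_{\mathbf h,\mathbf r}[L_\theta]+2A\bar s+2B\bar t+\tau\bar\eta$$
for all ensembles and all $\theta\in\Theta_m$.

Now consider any $\theta\in\Theta$ with $\Psi(\theta)<1$. Taking $z'=z$ and $q\in\{1,2\}$ in (9) gives $L_\theta\ge\max(0,\frac\kappa2-\frac\tau5)$. Thus $2A\bar s$, $2B\bar t$ and $\tau\bar\eta$ are less than one. It follows that $\tau<m$ and $1-m<\kappa<2+\frac{2m}5$.

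Rounding all four parameters upward therefore gives a point of $\Theta_m$. By (9), $L_\theta$ is nonincreasing in $A$, $B$ and $\tau$, and it increases by at most the increase in $\kappa$. So rounding adds at most $4/m$ to $\Psi$, and $R(\mathbf h,\mathbf r)\le\Psi(\theta)+4/m$. This inequality is trivial when $\Psi(\theta)\ge1$. Theorem 6 completes the proof. $\square$

## E Lower bound

This appendix proves Theorem 4 by turning a plan into a learning problem, and then derives Corollary 5.

### E.1 Construction

Partition the atoms of $\mu$ into at most $k$ *cells*, each of diameter at most $\epsilon\ge0$ in both coordinates. Let $K\ge1$ be an integer with $6kK<m$. Fix a plan with costs at most $(s',t',\eta')$. We may assume that every $z_j$ is an atom of $\mu$, since $z_j$ is irrelevant when $\pi_j=0$.

*Groups.* Group the entries according to the cell of $z_j$, the value of $\ell(z_j')$, and whether $\pi_j\ge p_j/2$. There are at most $6k$ groups. Let $\pi_g$ and $p_g$ be the total masses of group $g$. Then $\min(\pi_g,p_g/2)=\sum_{j\in g}\min(\pi_j,p_j/2)$, and $\sum_g\pi_g\log(\pi_g/p_g)\le\eta'$ by the log-sum inequality.

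Let $u'_g$ be the value $u_j'$ of an entry that minimizes $|u_j-u_j'|$ in $g$, and choose $v_g'$ likewise. The level sets of $\ell$ are product sets, so $z'_g=(u'_g,v'_g)$ has the common loss of the group. Let $D_g$ be the diameter of the set formed by $u'_g$ and the first coordinates of the atoms in the cell of $g$. Since $D_g\le|u_j-u'_j|+\epsilon$ for all $j\in g$,
$$\sum_g\min(\pi_g,p_g/2)\,D_g\le s'+\epsilon/2.\tag{12}$$
The analogous inequality holds for second coordinates, with $t'$.

*Blocks.* Split each group into $K$ *regular blocks*, numbered $0,\dots,K-1$. Each has quota $n_b=\lfloor m\pi_g/K\rfloor$ and default margin $z'_b=z'_g$. For each cell, add a *spare block* whose quota brings the total quota of the cell to $m\mu(\text{cell})$. Its default margin is any atom of the cell.

The spare quotas sum to $\varrho m$ for some $\varrho\le6kK/m$. Give a regular block probability $P_b=(1-\varrho)p_g/K$, and a spare block probability $P_b=n_b/m$. There are $J\le7kK$ blocks.

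For $p\le1$, the derivative of $w\mapsto w\log(w/p)$ is at least $\log w$. Lowering $w\le1$ by at most $1/m$ therefore raises this function by at most $\int_0^{1/m}\log(1/w)\,dw=(1+\log m)/m$. The factor $1-\varrho$ contributes $-(1-\varrho)\log(1-\varrho)\le\varrho$. Hence
$${\rm KL}\big((n_b/m)_b\,\|\,P\big)\le\eta'+6kK(2+\log m)/m.$$

*The learning problem.* An input is a block drawn from $P$ together with a uniform point of $[0,1]$. Its label is $+1$. A function belongs to $\mathcal H$ if, on each block $b$, it equals $u_b'$ except at $n_b$ or fewer points. At those points its values must be first coordinates of atoms in the cell of $b$. Define $\mathcal R$ in the same way from second coordinates. Finite sets have probability zero, so every pair has risk at least $1-\varrho$ times that of the plan.

The sample points are almost surely distinct. Let $N_b$ be the number of them in block $b$. If $N_b=n_b$ for all $b$, then some pair has empirical margin distribution exactly $\mu$. A type on $J$ symbols has probability at least $(m+1)^{-J}e^{-m\,{\rm KL}}$, where KL is its divergence from the sampling distribution [9, Theorem 11.1.4]. Therefore
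$$\Pr(\forall b:\ N_b=n_b)\ge\exp\big(-m\eta'-19kK\log(2m)\big).\tag{13}$$

### E.2 Margin distributions with few atoms

*Proof of Theorem 4(i).* Take one cell per atom, $\epsilon=0$, $K=1$, $s'=s$, $t'=t$ and $m\eta'=\log(1/\delta)-20k\log(2m)$.

Subtracting the default function does not change $\mathfrak R_m(\mathcal H)$, and the supremum then splits over blocks. Spare blocks contribute nothing. The block of group $g$ contributes at most $n_bD_g/m$, because of its quota. Without the quota, its expected contribution would be $P_bD_g/2$. By (12), $\mathfrak R_m(\mathcal H)\le s$. In the same way, $\mathfrak R_m(\mathcal R)\le t$.

The probability in (13) exceeds $\delta$. Validity thus forces $\beta(\mu)$ to be at least $1-6k/m$ times the risk of the plan. Take the supremum over plans. $\square$

### E.3 Arbitrary margin distributions and binary base families

*Proof of Theorem 4(ii).* Take $K=\lfloor m^{1/5}\rfloor$, $k=K^2$ and $\epsilon=2/K$, with $m$ large. Clipping each $z'_j$ to $[-1,1]^2$ preserves the risk and does not increase the costs. We may therefore assume that all functions in the construction take values in $[-1,1]$.

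Enlarge both families by allowing arbitrary values in $[-1,1]$ at $n_0=\lceil2\sqrt{Jm}\rceil+\varrho m$ further points. This leaves the risks unchanged.

*Binary families.* Let $l(x)$ be the number of the block containing $x$, with $l=0$ on spare blocks. For $\alpha\in[0,1)$, set $h^\alpha(x)=1$ if the fractional part of $\alpha+l(x)/K$ is less than $(1+h(x))/2$, and $h^\alpha(x)=-1$ otherwise. Define $r^\alpha$ in the same way. Let $\mathcal H^\pm$ and $\mathcal R^\pm$ be the families of all these functions.

We have $(h,r)=\int_0^1(h^\alpha,r^\alpha)\,d\alpha$. Since $h$ and $r$ take finitely many values, this integral is a finite convex combination. Every pair $(h,r)$ is thus an ensemble over $\mathcal H^\pm\times\mathcal R^\pm$.

*Their complexity.* Let $N_b^\pm$ count the sample points in block $b$ with Rademacher sign $\pm1$, and let $\Delta=\sum_{b,\pm}|N_b^\pm-mP_b/2|$. By the Cauchy–Schwarz inequality, $\mathbb E\Delta\le\sqrt{2Jm}$. For any $h$ and $\alpha$, we split $\sum_i\sigma_ih^\alpha(x_i)$ into three parts.

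1. The rounded default function is constant on blocks, so it contributes at most $\Delta$.
2. In a regular block of group $g$, changes made within the quota affect $h^\alpha$ only if the fractional part of $\alpha+l/K$ lies in a fixed interval of length $D_g/2$. This happens for at most $KD_g/2+1$ blocks of the group. In each such block the changes have a common sign, so they contribute at most $2\min(n_b,N_b^+)$ or $2\min(n_b,N_b^-)$. By (12), the total is at most
$$\sum_g\Big(\frac{KD_g}2+1\Big)\frac{2m}K\min(\pi_g,p_g/2)+2\Delta\le m\Big(s'+\frac2K\Big)+2\Delta.$$
3. Changes in the spare blocks and at the further points contribute at most $2\varrho m+2n_0$.

Thus $\mathfrak R_m(\mathcal H^\pm)\le s'+C_0m^{-1/5}$ for an absolute constant $C_0$, and likewise for $\mathcal R^\pm$ with $t'$. We choose $s'=s-C_0m^{-1/5}$ and $t'=t-C_0m^{-1/5}$.

*The probability of observing $\mu$.* Let $\eta=\log(1/\delta)/m$. If $\eta\ge m^{-1/5}$, choose
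$$\eta'=\eta-\frac{20kK\log(2m)}m\ge\big(1-20m^{-1/5}\log(2m)\big)\eta.$$
By (13), some pair has empirical margin distribution $\mu$ with probability greater than $\delta$.

If $\eta<m^{-1/5}$, choose $\eta'=0$. Then $p=\pi$, so $\sum_b|mP_b-n_b|\le2\varrho m$. By Markov's inequality, $\sum_b|N_b-mP_b|\le3\sqrt{Jm}$ with probability at least $2/3>\delta$. On that event,
$$\sum_b(N_b-n_b)_+=\tfrac12\sum_b|N_b-n_b|\le n_0.$$
View $\mu$ as a list of $m$ margins. Give $\min(N_b,n_b)$ sample points of each block distinct items of the list from its cell. Give the remaining items to the surplus sample points, using the $n_0$ free values. The resulting pair again has empirical margin distribution $\mu$.

In both cases, validity gives $\beta(\mu)\ge(1-\varrho)\Gamma(\mu;s',t',\eta')$. By Lemma 9, multiplying the three budgets by $1-\alpha$ lowers $\Gamma\in[0,1]$ by at most $\alpha$. By the same lemma, replacing $\eta<m^{-1/5}$ by zero lowers it by at most $m^{-1/10}$. The claim follows. $\square$

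*Proof of Corollary 5.* Let $\bar\eta$ be the last argument of $\Gamma$ in (4).

For (i), let $\eta'$ be the last argument of $\Gamma$ in Theorem 4(i), and let $\lambda=\max(\lambda_m,\bar\eta/\eta')$, which tends to one. The function $\Gamma(\mu;\cdot)-\mu[\ell]$ is concave, nondecreasing and zero at the origin. Hence
$$\beta^*(\mu)-\mu[\ell]-\tfrac4m\le\lambda\big(\Gamma(\mu;s,t,\eta')-\mu[\ell]\big)\le\lambda\big(\beta(\mu)-\mu[\ell]+\tfrac{6k}m\big).$$

For (ii), Lemma 9 gives
$$\beta^*(\mu)\le\lambda_m\Gamma(\mu;s,t,\bar\eta)+\frac4m\le\Gamma\Big(\mu;s,t,\frac{\log(1/\delta)}m\Big)+\sqrt{\frac{3\log(2m)}m}+\frac1{2\sqrt m}+\frac4m.$$
Theorem 4(ii) completes the proof. $\square$
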